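\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Noise dressing of clustering Hamiltonians:\\
the leading order free energy and the onset of spurious clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute how Gaussian noise changes the free energy of a clustering
Hamiltonian. The noise couples linearly to an arbitrary family of cluster
structures on $N$ objects, each object lying in a bounded number of clusters.
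For arbitrary bare energies, the quenched free energy is given by a
deterministic variational formula in which the noise appears as an explicit
rate--distortion integral. The error is $o(N\log N)$ when the variance of the
energies is $O(N\log N)$. The formula applies to the maximum likelihood
Hamiltonian of Giada and Marsili for $D\ge cN$ Gaussian observations and inverse
temperature $\beta$ proportional to $D$. The true correlation matrix may be any
weak one, meaning that its spectrum shrinks to $1$ and its ground state energy is
at most of the order of that of pure noise. For weak planted clusters of diverging
sizes $n_s=o(D/\log N)$ and correlations $\gamma_s$ we obtain the phase diagram.
Up to $o(N)$ objects, clusters are recovered above the threshold
$\min(\beta,D)\,n_s\gamma_s^2=4\log N$ and lost below it. At $\beta=D$
uncorrelated data undergo a first order transition to spurious clusters.
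\end{abstract}
\maketitle

\section{Introduction}

A clustering method based on statistical mechanics assigns an energy to each way
of grouping $N$ objects, and reads the structure of the data from the low
temperature phase \cite{Rose,Domany}. The energy is computed from a finite
sample, so sampling errors enter as quenched disorder. A system whose entropy is
of order $N\log N$ can order on these errors as well as on the signal. To tell
the two apart one must know what the disorder does to the free energy.

Giada and Marsili \cite{GM} raised this issue for the correlation matrix of $N$
time series of length $D\sim N$, whose spectrum is largely that of noise
\cite{Laloux}. From Noh's model \cite{Noh} they derived a parameter free
Hamiltonian $H_c$. In their simulations it recovered planted clusters and found
none in uncorrelated data. Their mean field theory, however, treats the noiseless
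matrix, and a later greedy minimization of $H_c$ did find clusters in white noise
\cite{YG}. Related clustering problems have been studied by non-rigorous
methods \cite{Luksza,MC}.

The available rigorous tools are of three kinds. Exact free energies are known
for special geometries, such as the tree of Derrida's generalized random energy
model \cite{GREM} or a Potts glass with a fixed number of states
\cite{Panchenko}. Sharp recovery thresholds are known for many planted structures
when the generating model is given to the observer \cite{Banks,NZ,Lee,HL,WH}.
For an arbitrary family of states there is the majorizing measure theorem
\cite{Tal87}, which Liu has written as a rate--distortion integral \cite{Liu}.
It determines the ground state energy only up to a constant factor, and so cannot
locate a transition.

Here we show that for cluster structures one can have both an arbitrary family
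of states and the exact constant. {\em 1)} When the noise is Gaussian and couples
linearly, the free energy is given to leading order by a deterministic variational
formula (Theorem~\ref{main}). Clusters may overlap a bounded number of times, and
the bare energies are arbitrary. {\em 2)} The formula gives the free energy of
$H_c$ for $D\ge cN$ Gaussian observations and $\beta\propto D$
(Theorem~\ref{gm}). The true correlation matrix must be weak, but it need not
have any cluster structure. {\em 3)} For weak planted clusters of diverging,
unequal sizes the formula can be solved (Theorem~\ref{phase}). Each cluster has
its own first order transition, and a phase of spurious clusters sets in at
$\beta=D$. The ground state belongs to that phase.

Weak correlations, defined in Sec.~\ref{data}, leave the limiting spectrum
unchanged and compete with the noise on equal terms. Strong correlations, such as
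a market mode, are not covered by Theorems~\ref{gm} and \ref{phase}.

\section{The Method}\label{method}

Unless stated otherwise matrices are real and $N\times N$. We write
$\ip XY=\mathrm{Tr}\,X^TY$, $\|X\|^2=\ip XX$, and $\|X\|_\op$ for the operator
norm. Entropy, mutual information and relative entropy are denoted by $\Ent$, $I$
and $\KL$. The matrix $W$ has independent standard Gaussian entries.

Following Ref.~\cite{spiky}, a matrix is called {\em spiky} if it vanishes outside
some rectangles $R_p\times R_p'$, no two of which share a row or a column, and has
rank at most one on each of them. Let $\cF_m$ be the set of sums of $m$ spiky
matrices. The matrix $\gamma_{s_i}\delta_{s_i,s_j}$ of a Potts configuration is
spiky, whatever the number and sizes of the clusters. Without its diagonal it
lies in $\cF_2$. If each row of a loading matrix $V$ has at most $k$ nonzero
entries, then $VV^T\in\cF_{k^2}$. Overlapping clusters and hierarchies of
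bounded depth are therefore included.

Let $t$ be a random matrix whose law $\mu$ has finite support. For $x\ge0$ define
\begin{equation}
F_\mu(x)=\min_U\Big\{I(t;U)+\frac{x^2}{2}\,\E\big\|t-\E[t|U]\big\|^2\Big\},
\label{F}
\end{equation}
where $U$ ranges over random variables with finitely many values. The minimum is
attained by Carath\'eodory's theorem, since the bracket is the average of a
continuous function of the conditional law of $t$. The function $F_\mu$ is the
Legendre transform of Shannon's rate--distortion function. It is also the free
energy of Ref.~\cite{Rose}, with the cluster structures themselves as the points
to be clustered. If $\|t\|\le\rho$, then $F_\mu$ is $\rho^2$-Lipschitz on $[0,1]$
and
\begin{equation}
0\le F_\mu(x)\le\min\{x^2\rho^2/2,\ \Ent(t)\}.
\label{triv}
\end{equation}

\begin{theorem}\label{main}
For all $m\ge1$ and $\epsilon>0$ there is a constant $K$ with the following
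property. Take any finite set of states $\alpha$, any real numbers $f_\alpha$, and
any matrices $t_\alpha\in\cF_m$ with $\|t_\alpha\|\le\rho$. Then
\begin{equation}
\left|\,\E\log\sum_\alpha e^{f_\alpha+\ip{W}{t_\alpha}}
-\sup_\mu\Big\{\E_\mu f_\alpha+\Ent(\mu)+\int_0^1\frac{F_\mu(x)}{x^2}\,dx\Big\}
\right|\le\epsilon\rho^2+KN .
\label{formula}
\end{equation}
Here $\mu$ ranges over the laws of $\alpha$, and $F_\mu$ refers to $t=t_\alpha$.
\end{theorem}

Without the integral, the supremum is Gibbs' principle for the bare system. The
integral is thus the whole effect of the noise. If
$F_\mu(x)=\min\{x^2\rho^2/2,\Ent(\mu)\}$ one recovers the random energy model, and
further kinks of $F_\mu$ correspond to further levels of the model of
Ref.~\cite{GREM}. No tree is assumed here: the levels are produced by
Eq.~(\ref{F}). At zero temperature the theorem becomes a majorizing measure
theorem with the exact constant.

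\begin{corollary}
For all $m\ge1$ and $\epsilon>0$ there is a $K$ such that every finite set
$T\subset\cF_m$ of matrices of norm at most $1$ satisfies
\[
\Big|\E\max_{t\in T}\ip Wt-\sup_{\mu\ {\rm on}\ T}\int_0^\infty
\frac{F_\mu(x)}{x^2}\,dx\Big|\le\epsilon\sqrt{\log|T|}+K\sqrt N .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with accuracy $\epsilon'$ to the set $\lambda T$, with
$f=0$, and divide by $\lambda$. By Eq.~(\ref{triv}), the left side above is at
most $\epsilon'\lambda+(KN+2\log|T|)/\lambda$. Take
$\lambda^2=(N+\log|T|)/\epsilon'$ and $\epsilon'=\epsilon^2/9$.
\end{proof}

\section{Hiding a structure in the noise}

We use three standard facts. For a bounded random matrix $B$, which may depend on
$W$, the Donsker--Varadhan inequality gives \cite{RZ}
\begin{equation}
\E\ip BW\le I(B;W)+\tfrac12\E\|B\|^2 .
\label{DV}
\end{equation}
If $B$ is independent of $W$, then
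\begin{equation}
\KL(B+W\,\|\,W)=\tfrac12\E\|B\|^2-I(B;B+W),
\label{KL}
\end{equation}
where $\KL$ compares the two laws. Finally, for a $\rho$-Lipschitz function $\phi$
and any random matrix $Y$, Talagrand's transport inequality \cite{Tal96} gives
\begin{equation}
|\E\phi(Y)-\E\phi(W)|\le\rho\sqrt{2\KL(Y\|W)} .
\label{transport}
\end{equation}

The geometry of clusters enters through a single lemma, proved in the Appendix.
It says that the overlap of two structures is carried by a common part, which
costs only $O(N)$ to describe once either structure is known. Describing a whole
structure costs of order $N\log N$.

\begin{lemma}\label{common}
For all $m\ge1$ and $0<\delta<1$ there is a $K$ with the following property. To
each $t\in\cF_m$ with $\|t\|\le\rho$ one can attach a list $\mathcal L(t)$ of at
most $e^{KN}$ matrices so that, for any two such $t$ and $t'$, there are
$u\in\mathcal L(t)$ and $u'\in\mathcal L(t')$ with
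\[
\|t-u\|\le\rho,\qquad\|u-u'\|\le\delta\rho,\qquad
\ip{t-u}{t'-u}\le\delta\rho^2 .
\]
\end{lemma}

In the next proof $u$ acts as approximate common information, in the sense of
G\'acs and K\"orner \cite{GK}, between two replicas. The resulting statement is
related to the all-or-nothing phenomenon for sparse signals \cite{NZ,HL}.

\begin{proposition}\label{hide}
For all $m\ge1$ and $\delta>0$ there is a $K$ with the following property. Let
$t\in\cF_m$ be independent of $W$, with finitely supported law $\mu$ and
$\|t\|\le\rho$. Then for $0\le x\le1$
\[
F_\mu(x)-\eta\le I(t;xt+W)\le F_\mu(x),\qquad\eta=\delta\rho^2+KN .
\]
\end{proposition}

\begin{proof}
By scaling we may take $x=1$. Let $Y=t+W$. For any $U$ generated from $t$ we have
$I(t;Y)\le I(t;U)+I(t;Y|U)$. By Eq.~(\ref{KL}) the last term is at most
$\frac12\E\|t-\E[t|U]\|^2$. This is the upper bound.

For the lower bound, draw $t'$ from the law of $t$ given $Y$, conditionally
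independently of $t$. Then $(t',Y)$ has the law of $(t,Y)$, and
\begin{equation}
I(t;Y)=I(t';Y,t)=I(t';t)+I(t';Y|t).
\label{split}
\end{equation}
Take $u$ and $u'$ from Lemma~\ref{common}. Since $\Ent(u|t)\le KN$,
\[
I(t';t)\ge I(t';u)-KN .
\]
Put $B=t'-u'$, so that $\|B\|\le4\rho$. The matrix $W'=Y-t'$ is standard Gaussian
and independent of $t'$. Hence $I(B;W')\le\Ent(u'|t')\le KN$, and
Eq.~(\ref{DV}) for $-\delta B$ gives
$\E\ip B{W'}\ge-KN/\delta-8\delta\rho^2$. Now apply Eq.~(\ref{DV}), given $t$, to
$B$ and $W=t'-t+W'$:
\[
I(t';Y|t)\ge\E\big[\ip B{t'-t}-\tfrac12\|B\|^2\big]-KN/\delta-8\delta\rho^2 .
\]
Replacing $u'$ by $u$ changes the bracket by at most $6\delta\rho^2$ and turns it
into
\[
\tfrac12\|t'-u\|^2-\ip{t-u}{t'-u}\ \ge\ \tfrac12\|t'-u\|^2-\delta\rho^2 .
\]
So Eq.~(\ref{split}) is at least
$I(t';u)+\frac12\E\|t'-u\|^2-15\delta\rho^2-2KN/\delta$. The first two terms add
up to at least $F_\mu(1)$. It remains to rename $\delta$ and $K$.
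\end{proof}

Suppose that a constant $U$ is optimal in Eq.~(\ref{F}). Then
Proposition~\ref{hide} and Eq.~(\ref{KL}) show that adding $x(t-\E t)$ to $W$
changes its law by a relative entropy of at most $\eta$. This is a form of quiet
planting \cite{quiet}. We shall use it once at each level of a hierarchy.

\section{The free energy}

We now prove Theorem~\ref{main}. Let
$\phi(Y)=\log\sum_\alpha e^{f_\alpha+\ip Y{t_\alpha}}$, which is
$\rho$-Lipschitz. Fix an integer $k$, set $x_j=j/k$, and let $\eta$ be as in
Proposition~\ref{hide}.

{\em The hierarchy.} Given a law $\mu$, we build successively finer descriptions
$U_0,\dots,U_k$ of $t$. The variable $U_0$ is constant. The variable $U_j$
consists of $U_{j-1}$ together with a minimizer of Eq.~(\ref{F}) at $x=x_j$ for the
law of $t$ given $U_{j-1}$. All of them are generated from $t$ with fresh
randomness. Set
\[
\bar t_j=\E[t|U_j],\qquad I_j=I(t;U_j),\qquad d_j=\E\|t-\bar t_j\|^2,
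\]
and $\bar t_{k+1}=t$. The martingale increments
$\Delta_j=\bar t_j-\bar t_{j-1}$, for $1\le j\le k+1$, are orthogonal in mean.
Their variances $v_j=\E\|\Delta_j\|^2$ add up to at most $\rho^2$.

Write $F(x|U)$ for the average of $F$ over the conditional laws given $U$. By
minimality, no refinement of $U_j$ lowers the bracket in Eq.~(\ref{F}) at $x_j$,
nor therefore at any smaller $x$. Thus
\begin{equation}
F(x|U_j)=\tfrac12x^2d_j\qquad(x\le x_j).
\label{flat}
\end{equation}
Comparing $U_j$ with $U_{j-1}$, first at $x_{j-1}$ and then at $x_j$, gives
\begin{equation}
\tfrac12x_{j-1}^2v_j\le I_j-I_{j-1}\le\tfrac12x_j^2v_j\qquad(1\le j\le k).
\label{slopes}
\end{equation}

{\em The integral.} We claim that each $U_j$ is almost optimal without any
conditioning:
\begin{equation}
F_\mu(x_j)\le I_j+\tfrac12x_j^2d_j\le F_\mu(x_j)+k\eta .
\label{nested}
\end{equation}
The first inequality holds by definition. For the second, let $Y_x$ be $xt$ plus
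an independent standard Gaussian matrix. The chain rule, Eq.~(\ref{KL}) and
Proposition~\ref{hide} give
\begin{align*}
I(t;U_i|U_{i-1},Y_{x_i})&=I_i-I_{i-1}+I(t;Y_{x_i}|U_i)-I(t;Y_{x_i}|U_{i-1})\\
&\le I_i-I_{i-1}+\tfrac12x_i^2d_i-F(x_i|U_{i-1})+\eta=\eta .
\end{align*}
Moreover $I(t;U_i|U_{i-1},Y_x)=I(t;U_i|U_{i-1})-I(Y_x;U_i|U_{i-1})$ does not
increase with $x$, because $Y_x$ can be simulated from $Y_{x'}$ when $x'>x$.
Summing over $i<j$ we get $I(t;U_{j-1}|Y_{x_j})\le(j-1)\eta$. Using both bounds of
Proposition~\ref{hide},
\[
I_j+\tfrac12x_j^2d_j=I_{j-1}+F(x_j|U_{j-1})
\le I(t;U_{j-1},Y_{x_j})+\eta\le F_\mu(x_j)+j\eta ,
\]
which proves Eq.~(\ref{nested}).

Let $\tilde F(x)=\frac12\sum_{j=1}^{k+1}v_j\min(x,x_{j-1})^2$, and
\[
G=\int_0^1\frac{\tilde F(x)}{x^2}\,dx
=\sum_{j=1}^{k+1}v_j\big(x_{j-1}-\tfrac12x_{j-1}^2\big).
\]
By Eq.~(\ref{slopes}), $\tilde F(x_j)$ is within $\rho^2/k$ of
$I_j+\frac12x_j^2d_j$. Both $F_\mu$ and $\tilde F$ are $\rho^2$-Lipschitz, so
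$|F_\mu-\tilde F|\le3\rho^2/k+k\eta$ on $[0,1]$. Both also lie between $0$ and
$x^2\rho^2/2$. Integrating the smaller of these two bounds,
\begin{equation}
\Big|G-\int_0^1\frac{F_\mu(x)}{x^2}\,dx\Big|\le\rho\sqrt{6\rho^2/k+2k\eta}.
\label{G}
\end{equation}

{\em The upper bound.} This step is Derrida's counting argument \cite{GREM},
written with chained mutual informations \cite{AAV}. Draw $\alpha$ from the Gibbs
distribution with disorder $W$, and let $\mu$ be its law averaged over $W$. Then
\[
\E\phi(W)=\E_\mu f_\alpha+\Ent(\mu)+\sum_{j=1}^{k+1}g_j-I(\alpha;W),
\qquad g_j=\E\ip{\Delta_j}W .
\]
Set $x_{k+1}=1$ and apply Eq.~(\ref{DV}) to $B=\sum_{j\le l}x_j\Delta_j$. For
$l\le k$ we have $I(B;W)\le I_l$, so Eq.~(\ref{slopes}) gives
\begin{equation}
\sum_{j\le l}x_j(g_j-x_jv_j)\le0 .
\label{partial}
\end{equation}
For $l=k+1$ we get $I(\alpha;W)\ge\sum_j(x_jg_j-\frac12x_j^2v_j)$. Therefore
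\[
\sum_jg_j-I(\alpha;W)\le\sum_{j=1}^{k+1}v_j\big(x_j-\tfrac12x_j^2\big)
+\sum_{j=1}^{k}\Big(\frac1{x_j}-1\Big)\,x_j(g_j-x_jv_j).
\]
The weights $1/x_j-1$ are nonnegative and decreasing. Summation by parts and
Eq.~(\ref{partial}) show that the last sum is not positive. Hence
\begin{equation}
\E\phi(W)\le\E_\mu f_\alpha+\Ent(\mu)+G+\rho^2/k .
\label{upper}
\end{equation}

{\em The lower bound.} Now let $\mu$ be arbitrary, and let $W$ be independent of
$\alpha$ and of the hierarchy. Put $\theta_l=\sum_{j\le l}x_{j-1}\Delta_j$ and
$\theta=\theta_{k+1}$. Gibbs' principle, with the law of $\alpha$ given $W+\theta$
as trial distribution, gives
\[
\E\phi(W+\theta)\ge\E_\mu f_\alpha+\E\ip\theta t+\Ent(\mu)-I(\alpha;W+\theta)
\ge\E_\mu f_\alpha+\Ent(\mu)+G .
\]
Here we used $I(\alpha;W+\theta)\le\frac12\E\|\theta\|^2$, which follows from
Eq.~(\ref{KL}).

It remains to remove $\theta$. Let $Z$ be a function of $U_j$ and let $x\le x_j$.
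Condition on $U_j$, and combine Eq.~(\ref{flat}) and Proposition~\ref{hide} with
Eqs.~(\ref{KL}) and (\ref{transport}). After averaging over $U_j$,
\begin{equation}
\big|\E\phi\big(W+Z+x(t-\bar t_j)\big)-\E\phi(W+Z)\big|\le\rho\sqrt{2\eta}.
\label{peel}
\end{equation}
One use of Eq.~(\ref{peel}) replaces $\theta$ by $\theta_k$. For $1\le l\le k$ we
have the identity
\[
\theta_l+x_{l-1}(t-\bar t_l)=\theta_{l-1}+x_{l-1}(t-\bar t_{l-1}),
\]
so two uses, with $j=l$ and $j=l-1$, replace $\theta_l$ by $\theta_{l-1}$. Since
$\theta_0=0$,
\begin{equation}
\E\phi(W)\ge\E_\mu f_\alpha+\Ent(\mu)+G-(2k+1)\rho\sqrt{2\eta}.
\label{lower}
\end{equation}

Choose $k$ large and then $\delta$ small. As
$\rho\sqrt N\le\lambda\rho^2+N/\lambda$ for every $\lambda>0$, the errors in
Eqs.~(\ref{G}), (\ref{upper}) and (\ref{lower}) add up to at most
$\epsilon\rho^2+KN$. This proves Theorem~\ref{main}. \qed

\section{The data}\label{data}

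Let $C$ be the sample correlation matrix of $D$ independent centered Gaussian
vectors with correlation matrix $\Sigma$. Subtracting the sample means would only
replace $D$ by $D-1$. For a partition $\cS$ of the $N$ series into blocks $B$, the
Hamiltonian of Ref.~\cite{GM} is
\[
H_c(\cS)=\frac12\sum_{B\in\cS:\,n_B\ge2}\Big[\log\frac{c_B}{n_B}
+(n_B-1)\log\frac{n_B^2-c_B}{n_B^2-n_B}\Big],\qquad
n_B=|B|,\quad c_B=\sum_{i,j\in B}C_{i,j}.
\]
We allow arbitrary nonrandom weights $w(\cS)\ge0$, not all zero, and set
\[
Z_\beta=\sum_\cS w(\cS)e^{-\beta H_c(\cS)},\qquad b=\beta/D,\qquad L=N\log N .
\]

For $n_B\ge2$ let $E_B$ be the matrix of norm one which is a positive constant on
the off-diagonal entries of $B\times B$ and zero elsewhere. Let $V_\cS$ be the span
of the $E_B$ with $B\in\cS$, and $P_\cS$ the orthogonal projection on it. The
signal, in units of the noise, is $A=\sqrt{D/2}\,(\Sigma-\Id)$. We call a sequence
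of matrices $\Sigma$ {\em weak} if, as $N\to\infty$,
\[
\|\Sigma-\Id\|_\op\to0\qquad\text{and}\qquad
\max_{\cS:\,w(\cS)>0}\|P_\cS A\|^2=O(L).
\]
By Eq.~(\ref{block}) below, the second condition says that the bare ground state
energy is $O(L/D)$. This will turn out to be the order reached by pure noise.

\begin{theorem}\label{gm}
Fix $b,c>0$. Let $N\to\infty$ with $D\ge cN$, and let $\Sigma$ be weak. For every
large enough constant $R$ we have $(\log Z_\beta-\cP)/L\to0$ in probability, where
\begin{equation}
\cP=\sup_\mu\Big\{b\,\E_\mu\big[\ip tA-\tfrac12\|t\|^2\big]
+\E_\mu\log w(\cS)+\Ent(\cS)+b\int_0^b\frac{F_\mu(x)}{x^2}\,dx\Big\}.
\label{P}
\end{equation}
The supremum is over finitely supported laws of pairs $(\cS,t)$ with $w(\cS)>0$,
$t\in V_\cS$ and $\|t\|^2\le RL$.
\end{theorem}

\begin{proof}
Estimates on random quantities are meant in probability, uniformly in $\cS$ and
$B$. Write the data as $\Sigma^{1/2}X$, with $X$ a standard Gaussian $N\times D$
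matrix. Set
\[
\Gamma=XX^T/D,\qquad Q=\sqrt{D/2}\,(\Gamma-\Id),\qquad
\hat\Sigma=\Sigma^{1/2}\Gamma\Sigma^{1/2}.
\]
We use two standard bounds \cite{Vershynin}, each of which fails with probability
at most $2e^{-z}$. A fixed symmetric $M$ has
$|\ip MQ|\le K\|M\|(\sqrt z+z/\sqrt D)$. A fixed principal submatrix of
$\Gamma-\Id$ of order $n$ has operator norm at most $K(\sqrt\tau+\tau)$, where
$\tau=(n+z)/D$.

{\em Reduction to a quadratic energy.} Let $\ell_B=n_B\log(eN/n_B)\le N$. There
are at most $e^{\ell_B}$ sets of size $n_B$. Since
$\|\Sigma^{1/2}E_B\Sigma^{1/2}-E_B\|=o(1)$, a union bound with $z=2\ell_B$ gives
\begin{equation}
\ip{E_B}Q^2+\ip{E_B}W^2=O(\ell_B),\qquad
\ip{E_B}{\Sigma^{1/2}Q\Sigma^{1/2}-Q}^2=o(\ell_B).
\label{blocks}
\end{equation}
The sum of $\ell_B$ over a partition is $O(L)$. Next,
$C=\Lambda\hat\Sigma\Lambda$ with
$\Lambda=\mathrm{diag}(\hat\Sigma_{i,i}^{-1/2})$. We have
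$\|\hat\Sigma\|_\op=O(1)$, $\|\Lambda-\Id\|_\op=o(1)$ and
$\|\Lambda-\Id\|^2=O(N/D)$. Hence $\|C-\hat\Sigma\|_\op=o(1)$ and
$\|C-\hat\Sigma\|^2=O(N/D)$. It follows that
\[
\big\|\sqrt{D/2}\,P_\cS C-P_\cS(A+Q)\big\|=o(\sqrt L),\qquad
\|P_\cS(A+Q)\|^2=O(L).
\]

For a block of size $n$ put $y=c_B/n-1=\sqrt{1-1/n}\,\ip{E_B}C$. Its contribution
to $-H_c$ is
\begin{equation}
-\frac12\log(1+y)-\frac{n-1}2\log\Big(1-\frac y{n-1}\Big)
=\frac14\ip{E_B}C^2\,\big(1+O(y)\big)\qquad(|y|\le\tfrac12).
\label{block}
\end{equation}
As $E_B$ has trace norm at most $2$, we have
$|y|\le o(1)+O(\sqrt{\ell_B/D})$. Call a block {\em large} if
$n_B>n_0=N/\sqrt{\log N}$. Then $y=o(1)$ for blocks which are not large, and for
all blocks if $D/N\to\infty$.

Passing to subsequences, it remains to treat large blocks when $D=O(N)$. For these
$1+y$ is bounded above. It is also bounded away from zero. Indeed, up to $o(1)$ it
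is a $\chi^2_D/D$ variable, which lies below $\lambda$ with probability at most
$(e\lambda)^{D/2}$, and there are only $2^N$ sets. So each of the at most
$\sqrt{\log N}$ large blocks contributes $O(N)$ both to $DH_c$ and to
$D\|P_\cS C\|^2$. In all cases
\begin{equation}
-DH_c(\cS)=\tfrac12\|P_\cS(A+Q)\|^2+o(L).
\label{quad}
\end{equation}

{\em Linearization.} Let $T_\cS$ be the set of $t\in V_\cS$ with integer
coordinates in the basis $E_B$ and $\|t\|^2\le RL$. It has
$e^{O(N\log\log N)}$ elements. Whenever $\|P_\cS M\|^2\le RL$,
\[
\tfrac12\|P_\cS M\|^2=\max_{t\in T_\cS}\big[\ip tM-\tfrac12\|t\|^2\big]+O(N).
\]
Define
\[
\phi(M)=\log\sum_\cS\sum_{t\in T_\cS}w(\cS)
\exp\big(b\ip tA-\tfrac b2\|t\|^2+b\ip tM\big).
\]
For large $R$, Eq.~(\ref{quad}) gives $\log Z_\beta=\phi(Q)+o(L)$. Let $\tilde t$
be $t$ with its large blocks erased, and let $\tilde\phi$ be $\phi$ with $\ip tM$
replaced by $\ip{\tilde t}M$. The sum of $\ell_B$ over large blocks is
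$O(N\log\log N)$. By Eq.~(\ref{blocks}), $\phi-\tilde\phi=o(L)$ both at $Q$ and at
$W$.

{\em Replacing $Q$ by $W$.} We interpolate as in Ref.~\cite{NPV}. For symmetric $t$
with zero diagonal, $\ip tQ=\ip X{tX}/\sqrt{2D}$ has gradient $\sqrt{2/D}\,tX$.
Gaussian integration by parts gives
$\E[\ip tQ\,\psi(X)]=\E\ip{tX}{\nabla\psi}/\sqrt{2D}$. Hence
\[
\frac d{d\lambda}\E\tilde\phi\big(\sqrt\lambda\,Q+\sqrt{1-\lambda}\,W\big)
=\frac{b^2}2\,\E\big[\mathrm{Tr}\,\tilde t(\Gamma-\Id)\tilde t
-\mathrm{Tr}\,\tilde t(\Gamma-\Id)\tilde t'\big],
\]
where $t$ and $t'$ are two replicas of the interpolating system. The rows of
$\tilde t$ and $\tilde t'$ have at most $n_0$ nonzero entries. Each trace is thus
at most $RL$ times the largest operator norm of a principal submatrix of
$\Gamma-\Id$ of order at most $2n_0$. By a union bound this norm has mean
$O(\sqrt{n_0\log(eN/n_0)/D})=o(1)$. So
$\E\tilde\phi(Q)=\E\tilde\phi(W)+o(L)$.

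By the Gaussian Poincar\'e inequality and $\E\|\Gamma\|_\op=O(1)$, the variances of
$\tilde\phi(Q)$, $\tilde\phi(W)$ and $\phi(W)$ are $O(L)$. Therefore
$\log Z_\beta=\E\phi(W)+o(L)$.

{\em Conclusion.} Apply Theorem~\ref{main} to the states $\alpha=(\cS,t)$, with
$t_\alpha=bt\in\cF_2$. Since $\Ent(t|\cS)=o(L)$, we obtain Eq.~(\ref{P}) up to
$o(L)$, with $t$ restricted to $T_\cS$. Rounding the coordinates of a general $t$
towards zero moves it by at most $\sqrt N$. This changes the first term of
Eq.~(\ref{P}) by $O(\sqrt{NL})$ and $F_\mu(x)$ by $O(x^2\sqrt{NL})$, so the
restriction can be dropped.
\end{proof}

Because $w$ is arbitrary, Theorem~\ref{gm} also gives the Gibbs weight of any
nonrandom set of partitions, up to a factor $e^{o(L)}$.

\section{The phase diagram}

We now take the ensemble of Ref.~\cite{GM}, in which each series carries a label
in $\{1,\dots,N\}$. After normalization, a partition with $|\cS|$ blocks has weight
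\[
w(\cS)=\frac{N!}{(N-|\cS|)!\,N^N},\qquad\log w(\cS)=(|\cS|-N)\log N+O(N).
\]
Let $\Sigma$ follow Noh's model. There are true clusters $B_s$ of sizes $n_s$,
distinct series in $B_s$ have correlation $\gamma_s\ge0$, and different clusters
are independent. Any number of series may be isolated, and these count as clusters
with $n_s=1$ and $\gamma_s=0$. The strength of a cluster and its overlap with a
partition are
\[
a_s=\frac{Dn_s\gamma_s^2}{4\log N},\qquad
\omega_s(\cS)=\max_{B\in\cS}\frac{|B\cap B_s|}{|B\cup B_s|}.
\]

\begin{theorem}\label{phase}
Fix $b,c,\epsilon>0$, and let $N\to\infty$ with $D\ge cN$. Assume that the $a_s$
are uniformly bounded, that $\max_sn_s=o(D/\log N)$, and that the sizes $n_s\ge2$
tend to infinity uniformly. Then the following hold in probability.

{\em 1)} The free energy is given by
\begin{equation}
\log Z_\beta=\log N\sum_sn_s\big(\max\{1,\,b,\,ba_s\}-1\big)+o(L).
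\label{free}
\end{equation}

{\em 2)} A partition drawn from the Gibbs distribution satisfies
\[
\sum_{s:\ \min(b,1)a_s\ge1+\epsilon}n_s(1-\omega_s)=o(N),\qquad
\sum_{s:\ n_s\ge2,\ \min(b,1)a_s\le1-\epsilon}n_s\omega_s=o(N).
\]
If $b>1$, it has $o(N)$ blocks.

{\em 3)} The ground state energy is given by
$-D\min H_c=\log N\sum_sn_s\max\{1,a_s\}+o(L)$, and ground states satisfy
{\em 2)} as for $b>1$.
\end{theorem}

\begin{proof}
Here $(n_s\gamma_s)^2=4a_sn_s\log N/D\to0$ and
$\frac12\|A\|^2=\sum_sa_s(n_s-1)\log N$, so $\Sigma$ is weak. Put
$b_1=\max(b,1)$. We repeatedly use the following count. A partition of $r\le N$
given units into $p$ blocks can be described with $(r-p)\log N+O(N)$ nats, by
marking the first unit of each block and naming the block of every other unit.
Note also that, by Eq.~(\ref{triv}), an error $o(L)$ in $F_\mu$ causes an error
$o(L)$ in the integral in Eq.~(\ref{P}).

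{\em Lower bound on $\cP$.} Make each cluster with $ba_s>b_1$ a block, with $t=A$
on it. It contributes $(ba_s-1)(n_s-1)\log N$. If $b\le1$, leave all other series
alone. This attains Eq.~(\ref{free}).

If $b>1$, split the other $N'$ series uniformly at random into blocks of a fixed
size $k$, ignoring fewer than $k$ of them. On each such block put
$t=\sqrt{2(k-1)\log N}\,E_B$. Let $\sigma=(1-1/k)N'\log N$. The random part of $t$
has squared norm $2\sigma$, and $\Ent(\cS)=\sigma+O(N)$.

Given any $U$, let $(\cS',t')$ be a conditionally independent copy of $(\cS,t)$.
Let $l_1,\dots,l_p$ be the sizes of the nonempty intersections of their random
blocks, and let $J=\E(N'-p)\log N\in[0,\sigma]$. Given $\cS'$, the intersections
take $O(N)$ nats to describe. The count above then gives
$I(t;U)\ge I(\cS;\cS')\ge J-O(N)$. The scalar product of the random parts of $t$
and $t'$ is
\[
\frac2k\log N\sum_il_i(l_i-1)\le2(N'-p)\log N,
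\]
so $\E\|t-\E[t|U]\|^2\ge2(\sigma-J)$. Therefore
$F_\mu(x)\ge\sigma\min(x^2,1)-O(N)$.

Up to $o(L)$, the random blocks thus contribute at least $-b\sigma$, $-\sigma$,
$\sigma$ and $(2b-1)\sigma$ to the four terms of Eq.~(\ref{P}). The sum is
$(b-1)\sigma$. Letting $k\to\infty$ after $N\to\infty$ attains Eq.~(\ref{free}).

{\em Upper bound on $\cP$.} Let $\delta\to0$ so slowly that $\delta\ge1/\log N$ and
$\delta n_s\to\infty$ uniformly over the sizes $n_s\ge2$. For such a cluster, call
$B\cap B_s$ a {\em core} of $\cS$ if $B\in\cS$ and $|B\cap B_s|\ge\delta n_s$.
There are $o(N)$ cores, and at most $(1+1/\delta)^N=e^{o(L)}$ possible families of
cores. Put $q_s=\sum_{B\in\cS}|B\cap B_s|^2/n_s^2$, and $q_s=0$ for an isolated
series. The cores cover a fraction at least $q_s-\delta$ of $B_s$. Treating each
core as one unit, we get for any law $\mu$
\begin{equation}
\Ent(\cS)\le\log N\ \E\Big[\sum_sn_s(1-q_s)-|\cS|\Big]+o(L).
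\label{ent}
\end{equation}

Let $t^\circ$ and $A^\circ$ be the restrictions of $t$ and $A$ to pairs inside a
core, and let $v=\E\|t-t^\circ\|^2$. The support of $t-t^\circ$ contains at most a
fraction $\delta$ of the pairs of each true cluster. Hence
$\ip{t-t^\circ}A=O(\sqrt\delta L)$, and
\begin{equation}
\E\big[\ip tA-\tfrac12\|t\|^2\big]\le\log N\ \E\sum_sn_sa_sq_s
-\tfrac12\E\|t^\circ-A^\circ\|^2-\tfrac12v+o(L).
\label{en}
\end{equation}
Taking for $U$ the cores and the rounded coordinates of $t^\circ$ gives
$F_\mu(x)\le x^2v/2+o(L)$. Taking $\cS$ and the rounded coordinates of $t$ gives
$F_\mu(x)\le\Ent(\cS)+o(L)$. We use the first bound for $x\le1$ and the second for
$x>1$:
\begin{equation}
b\int_0^b\frac{F_\mu(x)}{x^2}\,dx\le\frac b2\min(b,1)\,v+(b_1-1)\Ent(\cS)+o(L).
\label{noise}
\end{equation}
By Eqs.~(\ref{ent})--(\ref{noise}), the bracket in Eq.~(\ref{P}) is at most
\begin{equation}
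\log N\ \E\Big[\sum_sn_s\big(ba_sq_s+b_1(1-q_s)-1\big)-(b_1-1)|\cS|\Big]
-\frac b2\E\|t^\circ-A^\circ\|^2-\frac b2(1-b)_+v+o(L).
\label{bound}
\end{equation}
Since $0\le q_s\le1$, this completes the proof of {\em 1)}.

{\em Typical partitions.} Let $\mu$ be a sequence of laws attaining $\cP$ up to
$o(L)$. Then Eqs.~(\ref{noise}) and (\ref{bound}) are tight up to $o(L)$. For
$b>1$ this forces $\E|\cS|=o(N)$. Over the clusters in the second sum of {\em 2)}
it forces $\E\sum n_sq_s=o(N)$. As $\omega_s\le\sqrt{q_s}$, that sum has mean
$o(N)$.

Over the clusters in the first sum it forces $\E\sum n_s(1-q_s)=o(N)$. It also
forces $\E\|t^\circ-A^\circ\|^2=o(L)$. So, apart from clusters of total mean size
$o(N)$, each of these clusters has a core of size $(1-o(1))n_s$ on which
$t=(1+o(1))A$. We must show that its block contains little else.

In each block containing such a core choose one of them. Let $\nu$ be the total
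number of other series in these blocks, and let $h=\E\nu\log N$. The matrix $t$ is
constant off the diagonal of each block, and $a_s\ge1+\epsilon$. For large $N$, the
entries which join one of the $\nu$ series to the chosen core therefore contribute
at least $4\log N$ to $\|t-t^\circ\|^2$. Hence $v\ge4h$.

If $b<1$, Eq.~(\ref{bound}) gives $h=o(L)$. If $b\ge1$, add these blocks and their
rounded coordinates to the first choice of $U$. This costs $h+o(L)$ nats and gives
\[
F_\mu(x)\le h+\tfrac12x^2(v-4h)+o(L).
\]
Used for $1/\sqrt2\le x\le1$, this improves Eq.~(\ref{noise}) by a fixed positive
multiple of $h$. So again $h=o(L)$. Thus $\E\nu=o(N)$, and the first sum in
{\em 2)} has mean $o(N)$.

Now let $\Omega$ be the set of partitions for which one of the quantities in
{\em 2)} exceeds a fixed fraction of $N$. We have shown that laws on $\Omega$ cannot
attain $\cP$ up to $o(L)$, even along a subsequence. Theorem~\ref{gm}, with $w$
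restricted to $\Omega$, gives $\log Z_\beta(\Omega)\le\cP-c'L$ for some $c'>0$, with
probability tending to one. This proves {\em 2)}.

{\em Ground states.} Since $w\ge N^{-N}$ and $\sum w=1$,
\[
b^{-1}\log Z_\beta\le-D\min H_c\le b^{-1}(\log Z_\beta+L).
\]
Letting $b\to\infty$ after $N\to\infty$ gives the energy in {\em 3)}. The right
inequality, restricted to $\Omega$ and used at $b=2$, shows that no partition in
$\Omega$ reaches that energy.
\end{proof}

\section{Discussion and Conclusions}

The three entries of the maximum in Eq.~(\ref{free}) are three phases. A series is
left free, or is bound in a spurious cluster, or is bound in its true cluster. The
phases meet at $b=a_s=1$. For uncorrelated data $\log Z_\beta/L\to(b-1)_+$. By
convexity in $b$, the energy per series jumps from $o(\log N/D)$ to
$-(1+o(1))\log N/D$ at $\beta=D$. Beyond that point almost every series lies in a
block of diverging size. The noise simulations of Ref.~\cite{GM} had $D=1599$ and
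$\beta\le512$, on the high temperature side. Their negative result agrees with our
limit, but it does not extend to the ground state.

For noise undressing, Theorem~\ref{phase} singles out one temperature. When
$b\le1$ the lower bound in its proof makes no use of the noise, so the dressed and
bare free energies agree to leading order. Raising $\beta$ towards $D$ brings in
more true clusters. Raising it further brings in only spurious ones. The best
threshold reached is $Dn\gamma^2=4\log N$. For comparison, with many equal clusters
and additive Gaussian noise, an observer who knows the model reaches
$4\log(N/n)$ \cite{Banks}.

Outside this setting the noise can matter at every $b$, and the full integral is
needed. Suppose for instance that $w$ is uniform on the pairings inside true
clusters of size $N^{1/3}$, with $D\gamma^2=\log N$. All these pairings have the
same bare energy. The count used for the lower bound above shows that the integral
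is then of order $L$ for every $b>0$.

Our results concern equilibrium and the order $N\log N$. They do not resolve terms
of order $N$, where models with a fixed number of clusters live, and they do not
bound the time that Monte Carlo dynamics needs to equilibrate. As in the majorizing
measure theorem, the supremum runs over a large space, and evaluating it for a given
$\Sigma$ is a separate combinatorial problem. Extending Theorem~\ref{gm} to weak
clusters superposed on strong correlations remains open.

\appendix
\section{Proof of Lemma~\ref{common}}

By scaling we take $\rho=1$. Constants may depend on $m$ and $\delta$, but not on
$N$. The entrywise product is written $\circ$, and the entrywise product of two
spiky matrices is spiky.

The spiky matrices with given rectangles and norm at most $1$ have a $\delta$-net of
at most $(5/\delta)^{2N}$ spiky matrices. To see this, write such a matrix as
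$\sum_px_py_p^T$ with $\|y_p\|=1$. Then discretize, to accuracy $\delta/2$, the
vector $\sum_px_p$ in the unit ball and each $y_p$ on its own sphere.

{\em Step 1. Every $X\in\cF_m$ is within $\delta\|X\|$ of the average of a bounded
number of spiky matrices of norm at most $\kappa_m\|X\|$, where $\kappa_m=m5^m$.}

The difficulty is that the $m$ given summands may be much larger than their sum. We
get around it by color coding \cite{AYZ}. Write
\[
X_{i,j}=\sum_{l=1}^mx^l_i\,y^l_j\,\mathbf 1[r_l(i)=r_l'(j)],
\]
where $r_l$ and $r_l'$ label the rectangles of the $l$th summand. For each $l$,
independently, choose a test. With probability $1/5$, keep the pairs $(i,j)$ with
$r_l(i)=r_l'(j)$. With probability $4/5$, color the labels red or blue by fair
coins, and keep the pairs with $r_l(i)$ red and $r_l'(j)$ blue. Every pair passes
with probability exactly $1/5$.

Let $\chi$ be the indicator of passing all $m$ tests, so that
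$\E[X\circ\chi]=5^{-m}X$. The support of $\chi$ is a union of rectangles with
disjoint rows and columns. On each of them all the indicators in $X_{i,j}$ are
constant, so $X$ has rank at most $m$ there. Singular value decomposition on each
rectangle splits $X\circ\chi$ into $m$ spiky matrices of norm at most $\|X\|$. Pick
one at random and multiply it by $\kappa_m$. The result has mean $X$. By Maurey's
argument \cite{Maurey}, the average of $\lceil\kappa_m^2/\delta^2\rceil$ independent
copies has mean square error at most $\delta^2\|X\|^2$.

{\em Step 2. One can attach lists of $e^{O(N)}$ matrices to each $X\in\cF_m$ and to
each spiky $Y$, both of norm at most $1$, with the following property. For every
such pair there are $Z$ in the list of $X$ and $Z'$ in the list of $Y$ with
\[
\|Z'\|\le1,\qquad\|Z-Z'\|\le\delta,\qquad|\ip X{Y-Z'}|\le\delta,
\]
and $Z\in\cF_{m'}$ for a constant $m'$.}

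By Step 1, $X$ is within $\delta/2$ of the average of spiky matrices
$X^1,\dots,X^r$ of norm at most $\kappa_m$, chosen as a function of $X$. Let
$\lambda=(\delta/4\kappa_m)^2$. Consider a rectangle $p$ of $X^l$ and a rectangle
$q$ of $Y$, with row sets $R_p$, $R_q$ and unit left singular vectors $x_p$, $x_q$.
Call them {\em linked} if
\[
\|x_p|_{R_q}\|^2\ge\lambda\qquad\text{and}\qquad\|x_q|_{R_p}\|^2\ge\lambda .
\]
For fixed $l$, each rectangle is linked to at most $1/\lambda$ others. Let $\chi^l$
be the indicator of the union of the intersections of linked pairs. Given either
$X^l$ or $Y$, the family of these intersections has at most $(1+1/\lambda)^{2N}$
possibilities. Indeed, each row and each column need only say which intersection
inside its own rectangle it belongs to, if any.

Let $Z'$ be the restriction of $Y$ to the union of all these intersections:
\[
Z'=\sum_{l=1}^r(Y\circ\chi^l)\circ(1-\chi^1)\circ\dots\circ(1-\chi^{l-1}),
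\]
where $1$ is the all-ones matrix. Given $Y$, there are $e^{O(N)}$ possibilities for
$Z'$. Each $Y\circ\chi^l$ is spiky, with the linked intersections as rectangles.
Replace it by a point of a $\delta/r$-net for those rectangles, and call the
resulting sum $Z$. Then $\|Z-Z'\|\le\delta$ and $Z\in\cF_{2^r}$. Given $X$, there are
$e^{O(N)}$ possibilities for $Z$.

Only intersections of unlinked pairs contribute to $\ip{X^l}{Y-Z'}$. Those with
$\|x_p|_{R_q}\|^2<\lambda$ carry at most a fraction $\lambda$ of $\|X^l\|^2$,
because the rectangles of $Y$ have disjoint columns. In the same way the others
carry at most a fraction $\lambda$ of $\|Y\|^2$. By the Cauchy--Schwarz inequality,
$|\ip{X^l}{Y-Z'}|\le2\sqrt\lambda\,\kappa_m=\delta/2$. Averaging over $l$ and using
$\|Y-Z'\|\le1$ completes Step 2.

{\em Step 3. Construction of $u$ and $u'$.}

We use a conditional gradient iteration \cite{FW}. Let $\kappa=\kappa_m\ge5$. By
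Step 1, $t'$ is within $\delta/4$ of the average of boundedly many matrices
$\kappa Y_i$, chosen as a function of $t'$, with $Y_i$ spiky and $\|Y_i\|\le1$.
Start from $u=u'=0$, and stop as soon as $\ip{t-u}{t'-u}\le\delta$.

If we have not stopped, put $X=t-u$. Its norm is at most $1$, since it decreases
along the iteration. Some $Y=Y_i$ satisfies
$\ip X{\kappa Y}\ge\ip X{t'}-\delta/4$. Apply Step 2 to $X$ and $Y$ with accuracy
$\delta/(8\kappa)$. Then
\[
\ip X{\kappa Z-u}>\delta/2,\qquad\|\kappa Z-u\|\le\kappa+3\le2\kappa .
\]
With $\tau=\delta/(8\kappa^2)$, replace $u$ by $(1-\tau)u+\tau\kappa Z$ and $u'$ by
$(1-\tau)u'+\tau\kappa Z'$. This preserves $\|u-u'\|\le\delta$. It lowers
$\|t-u\|^2$ by at least $\tau\delta-4\tau^2\kappa^2=\delta^2/(16\kappa^2)$.

The iteration therefore stops within $16\kappa^2/\delta^2$ steps. The number of
spiky summands of $X$ grows along the way, but $\kappa$ refers to $t'$ and does not
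change. So all the constants from Step 2 remain bounded in terms of $m$ and
$\delta$. At each step $Z$ is drawn from a list of size $e^{O(N)}$ determined by $t$
and the current $u$, while $Z'$ is drawn from a list of size $e^{O(N)}$ determined
by $t'$. The final $u$ thus has $e^{O(N)}$ possibilities given $t$, and the final
$u'$ has $e^{O(N)}$ possibilities given $t'$. Let $\mathcal L(t)$ be the union of the
two lists which $t$ receives in these two roles. \qed

\end{document}
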